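\documentclass{article}
\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{example}{Example}
\newtheorem*{definition}{Definition}
\newtheorem{proposition}{Proposition}

\title{Dead neurons and a completed square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The article ``Associative memory and dead neurons'' by Vladimir Fanaskov and Ivan Oseledets shows that dead neurons make the Krotov--Hopfield energy flat, and replaces this energy with a family of Lyapunov functions built from three terms. We give a simpler proof of their theorem on this family. Completing a square eliminates the only complicated term. What remains is differentiated in one line, and from this line we read off (i) the condition for the energy to decrease, (ii) an explicit orthogonal matrix, a single reflection, that enforces the decrease, (iii) the exact energy along dead directions, (iv) the stability condition. The formula in (iii) also identifies all exceptions to the original claim that flat directions are absent. We add short proofs of the results on flatness and stability for the Krotov--Hopfield model itself.
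\end{abstract}

\section{Introduction}
\label{section:introduction}
An associative memory stores patterns as stable steady states of a dynamical system and recalls them by relaxation. Since the work of Hopfield \cite{hopfield1984}, such systems have been studied through an energy that does not increase along trajectories. Krotov and Hopfield \cite{krotov2020large}, \cite{krotov2021hierarchical} constructed an energy for every activation function that is the gradient of a convex Lagrange function.

Fanaskov and Oseledets \cite{FO} observed that this energy is constant on unbounded sets when neurons are dead (their Proposition~1), and explained what this means for stability (their Proposition~4). Their article culminates in a family of energies $\alpha E_1+\beta E_2+\gamma E_3$ for a modified dynamical system (their Proposition~5). We regard this last result as the main theorem, but we prove all three.

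The only proof of the main theorem that we know is the one in \cite{FO}. It computes the gradients of the three energies separately, obtains an orthogonal matrix from a polar decomposition, and treats dead directions by a qualitative argument that relies on the proof of an earlier proposition. Our starting point is that the three energies are linearly dependent: $E_1$ is $E_2$ minus an energy of type $E_3$.

The other ingredients are classical. Identity~(\ref{eq:old derivative}) below is the usual dissipation calculation of \cite{hopfield1984}, \cite{krotov2020large}; a related chain rule for activations with flat parts is \cite[Lemma IV.4]{retnaraj}. Quadratic forms in the vector field, such as $E_3$, go back to Krasovskii \cite{krasovskii}. The reflection is Householder's \cite{householder}, and the idea of linking a vector field to a gradient by a matrix chosen point by point appears in \cite{mclachlan}, \cite{barta}.

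The simplifications are as follows:
\begin{enumerate}
\item In Section~\ref{section:dead} flatness is read off from the dissipation identity, with no Taylor expansion (Proposition~\ref{prop:flat}).
\item In Section~\ref{section:stability} one eigenvector identity and one explicit trajectory replace the splitting of the dynamics into dead and alive parts and the matrix square roots (Proposition~\ref{prop:stability}).
\item Section~\ref{section:main} contains the main theorem (Proposition~\ref{prop:main}). Its whole proof is Appendix~\ref{appendix:proof}, which uses neither the other propositions nor any cited result. In that proof:
\begin{enumerate}
\item $E_1$ is never differentiated;
\item an explicit reflection replaces the polar decomposition;
\item dead directions are handled by integrating a linear function.
\end{enumerate}
\end{enumerate}
A few statements of \cite{FO} are false if read literally. In each case we say so and prove the corrected statement.

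\section{Dead neurons and flat energy}
\label{section:dead}
Let $L\in C^1(\mathbb{R}^N)$ have a locally Lipschitz gradient $g$, let $W=W^\top\in\mathbb{R}^{N\times N}$ and $b\in\mathbb{R}^N$. The Hessian $\Lambda$ of $L$ is assumed to exist only at the points where a statement uses it. A trajectory is a locally absolutely continuous curve that satisfies the differential equation almost everywhere. As in \cite{FO}, a Lyapunov function is a function that is non-increasing on trajectories. All energies below are locally Lipschitz, so it suffices to check $\dot E\leq0$ for almost all times.

The Krotov--Hopfield model and its energy are
\begin{align}
&\dot y = Wg(y)-y+b,\label{eq:old dynamics}\\
&E_0(y) = (y-b)^\top g(y)-L(y)-\tfrac12\, g(y)^\top Wg(y).\label{eq:old energy}
\end{align}
Take any curve $y(t)$ and a time at which both $y$ and $g=g(y(t))$ are differentiable. The first two terms of $E_0$ contribute $g^\top\dot y$ with opposite signs, so
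\begin{equation}
\label{eq:old derivative}
\dot E_0=(y-b-Wg)^\top\dot g .
\end{equation}

\begin{definition}[dead neurons, \cite{FO}]
A matrix $V\in\mathbb{R}^{N\times k}$ describes dead neurons at $y$ if $g$ is constant on the cone $\mathcal{D}=\{y+Vc: c\in\mathbb{R}^k_+\}$.
\end{definition}

\begin{proposition}[{\cite[Proposition 1]{FO}}]
\label{prop:flat}
The energy $E_0$ is constant on $\mathcal{D}$.
\end{proposition}
\begin{proof}
On the ray $y+tVc$ we have $\dot g=0$, so $\dot E_0=0$ by~(\ref{eq:old derivative}).
\end{proof}

\section{Consequences for stability}
\label{section:stability}
Differentiating $g(y+tVc)=g(y)$ at $t=0^+$ gives $\Lambda(y)V=0$. So the Hessian is singular when neurons are dead. We now check that this does no harm.

Let $y^\star$ be a steady state of~(\ref{eq:old dynamics}) with $\Lambda=\Lambda(y^\star)\geq0$, and let $\Lambda-\Lambda W\Lambda$ be positive definite on the range of $\Lambda$. Suppose $W\Lambda x=\mu x$ with $0\neq x\in\mathbb{C}^N$ and $\mu\neq0$. Then $\Lambda x\neq0$ and
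\begin{equation*}
x^*(\Lambda-\Lambda W\Lambda)x=(1-\mu)\,x^*\Lambda x .
\end{equation*}
Both forms depend only on the projection of $x$ onto the range of $\Lambda$. This projection is nonzero, so both are positive, and $\mu$ is real and less than $1$. Hence all eigenvalues of the Jacobian $W\Lambda-I$ are negative, and $y^\star$ is asymptotically stable.\footnote{Like \cite{FO}, we use the linearisation theorem here \cite[Chapter 13, Theorem 1.1]{coddington}: if all eigenvalues of $K$ have negative real part and $r$ is continuous with $r(x)=o(\|x\|)$, then $0$ is asymptotically stable for $\dot x=Kx+r(x)$.}

Next, let $\widetilde y$ be a local minimum of $E_0$ and put $\widehat y=Wg(\widetilde y)+b$. By~(\ref{eq:old derivative}), $0=\nabla E_0(\widetilde y)=\Lambda(\widetilde y)(\widetilde y-\widehat y)$. If $P$ is the orthogonal projector onto the nullspace of $\Lambda(\widetilde y)$, this says that
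\begin{equation}
\label{eq:recovery}
\widehat y=(I-P)\widetilde y+P\left(Wg(\widetilde y)+b\right).
\end{equation}
The analysis in \cite[Section 3.2]{FO} assumes that the same neurons are dead throughout the region considered, so that motion along this nullspace does not change $g$. Then $g(\widehat y)=g(\widetilde y)$, and so $\widehat y=Wg(\widehat y)+b$.

Finally, let $V$ describe dead neurons at a steady state $y^\star$. On the cone $\mathcal{D}$ equation~(\ref{eq:old dynamics}) is $\dot y=y^\star-y$, so the trajectory starting at $y^\star+Vc$ is $y^\star+e^{-t}Vc$.

These four observations prove the next statement.
\begin{proposition}[{\cite[Proposition 4]{FO}}]
\label{prop:stability}
Model~(\ref{eq:old dynamics}) has these properties:
\begin{enumerate}
\item Dead directions lie in the nullspace of $\Lambda$.
\item A steady state with $\Lambda\geq0$ is asymptotically stable if $\Lambda-\Lambda W\Lambda$ is positive definite on the range of $\Lambda$.
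\item For a local minimum $\widetilde y$ of $E_0$, the point~(\ref{eq:recovery}) is a steady state provided that the dead neurons stay dead, that is, $g(\widehat y)=g(\widetilde y)$.
\item The cone $\mathcal{D}$ at a steady state lies in the basin of attraction of this state.
\end{enumerate}
\end{proposition}

The printed version differs in three places. (i) It says that dead directions form the nullspace. Only the inclusion is proved there, and equality fails for $g(y)=y^3$ at $0$. (ii) Its item~2 has the opposite sign, although the derivation preceding it has the sign used here. (iii) Its recovery formula has $\widetilde y$ in place of $(I-P)\widetilde y$, which presumes $P\widetilde y=0$. The standing assumption in item~3 cannot be dropped: for $N=1$, $g=\mathrm{ReLU}$ and $W=b=1$, every negative number is a local minimum, but there is no steady state.

\section{Associative memories from a completed square}
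\label{section:main}
In this section $L$, $g$ and $\Lambda$ are evaluated at $Wu+b$, and $L$ need not be convex. Write $f(u)=u-g$ for the residual and $J=I-\Lambda W$ for its Jacobian. The modified model of \cite{FO} is
\begin{equation}
\label{eq:new dynamics}
\dot u=-R(u)f(u),
\end{equation}
where $R$ is matrix-valued. Its energy is $E=\alpha E_1+\beta E_2+\gamma E_3$, where $\alpha,\beta,\gamma\in\mathbb{R}$ and
\begin{equation*}
E_1=u^\top Wg-L-\tfrac12\, g^\top Wg,\qquad
E_2=\tfrac12\, u^\top Wu-L,\qquad
E_3=\tfrac12\, f^\top Sf .
\end{equation*}
Only the symmetric part of $S$ enters $E_3$, so we take $S=S^\top$. We call $v\neq0$ a \emph{dead direction} at $u$ if $g$ is constant along the ray $u+tv$, $t\geq0$. This holds whenever $Wv=Vc$, where $c\in\mathbb{R}_+^k$ and $V$ describes dead neurons at $Wu+b$.

\begin{proposition}[main theorem, {\cite[Proposition 5]{FO}}]
\label{prop:main}
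Put $A=\beta W+\gamma S$ and $F(u)=A+W\Lambda(\alpha W-\gamma S)$.
\begin{enumerate}
\item If $R^\top F+F^\top R\geq Q\geq0$ for all $u$, then $E$ is a Lyapunov function for~(\ref{eq:new dynamics}).
\item For all $\alpha,\beta,\gamma,S$ there is an orthogonal $R(u)$ that makes $E$ a Lyapunov function for~(\ref{eq:new dynamics}). At each point it can be taken to be the identity or a single reflection.
\item If $v$ is a dead direction at $u$, then
\begin{equation}
\label{eq:ray}
E(u+tv)-E(u)=t\,v^\top Af(u)+\tfrac12\, t^2\,v^\top Av,\qquad t\geq0 .
\end{equation}
So $E$ is flat along the ray if and only if $v^\top Av=v^\top Af(u)=0$. In particular, $E_2$ is not flat if $v^\top Wv\neq0$, and $E_3$ is not flat if $v^\top Sv\neq0$.
\item If $f(u^\star)=0$ and $FJ+J^\top F^\top>0$ at $u^\star$, then $u^\star$ is a strict local minimum of $E$. It is stable for every $R$ that makes $E$ a Lyapunov function.
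\end{enumerate}

Proof: Appendix~\ref{appendix:proof}.
\end{proposition}

Items 1, 2 and 4 contain the corresponding assertions of \cite{FO}. The requirement on $R$ in item~4 is implicit there, and it is needed, since replacing $R$ by $-R$ reverses time.

Item~3 is printed in \cite{FO} as an unconditional claim that dead neurons give no flat directions of $E_2$ and $E_3$, while the argument given there for $E_2$ claims this only ``in general''. The unconditional claim is false.

\begin{example}[a flat direction that survives]
\label{ex:flat}
Let $g=\mathrm{ReLU}$, $W=S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $b=(-1,-1)^\top$. On the ray $u=(-t,0)^\top$, $t\geq0$, we have $Wu+b=(-1,-1-t)^\top$. Thus $g=0$, $L$ is constant, and $u^\top Wu=f^\top Sf=0$. Both $E_2$ and $E_3$ are flat along this ray.
\end{example}

Formula~(\ref{eq:ray}) gives the claim in every case in which it is true. The next example lists three such cases.

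\begin{example}[no flat directions]
\label{ex:not flat}
\leavevmode
\begin{enumerate}
\item If $A$ is definite, no dead direction is flat. This covers $E_2$ with $W>0$, and $E_3$ with $S>0$ and any $W$.
\item Prescribe a dead displacement $w=Vc\neq0$ of the input of $g$, so that $v=W^{-1}w$ for invertible $W$. Then $v^\top Wv$ and $v^\top Sv$ are rational functions of $(W,S)$ that are positive at $W=S=I$. Hence for almost all $(W,S)$ neither $E_2$ nor $E_3$ is flat along $v$. This makes ``in general'' precise.
\item At a steady state that satisfies item~4, strict minimality and~(\ref{eq:ray}) force $v^\top Av>0$. So $E$ grows quadratically along every dead ray from this state.
\end{enumerate}
\end{example}

\begin{example}[non-symmetric weights]
For $\alpha=\beta=0$ the proof does not use the symmetry of $W$. Proposition~\ref{prop:main} then holds for every $W$, with $F=\gamma J^\top S$. This is the extension used in \cite[Examples 6 and 7]{FO}.
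\end{example}

A reflection suffices in item~2 because $R(u)$ acts in~(\ref{eq:new dynamics}) on a single vector. The polar decomposition controls its action on all vectors, which item~2 does not ask for.\footnote{If one wants an orthogonal $R$ that also satisfies the inequality in item~1, reflections give this too. Let $R$ maximise $\operatorname{tr}(R^\top F)$ over the orthogonal group. Comparing it with $R(I-2nn^\top)$ gives $n^\top R^\top Fn\geq0$ for every unit vector $n$. This is the classical variational description of the polar factor, see \cite{higham}.} Where $\nabla E\neq0$, our choice gives the steepest descent $\dot u=-\|f\|\,\nabla E/\|\nabla E\|$. For $L\in C^2$ the resulting vector field is continuous, except possibly at critical points of $E$ with $f\neq0$. Neither we nor \cite{FO} assert that trajectories exist from such points, and no orthogonal choice could guarantee it: the speed is always $\|f\|$, so a trajectory would have to leave a strict local minimum of $E$ at which $f\neq0$.

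\section{Conclusions}
\label{section:conclusions}
Every energy in the family of \cite{FO} is a multiple of $E_2$ plus a quadratic form in the residual, and the main theorem is a direct consequence of this form. Along dead directions only the matrix $A=\beta W+\gamma S$ is visible. Since $E_1(u)=E_0(Wu+b)$, the Krotov--Hopfield energy corresponds to a member of the family with $A=0$. Thus formula~(\ref{eq:ray}) explains both why the old energy is flat and when the new ones are not.

\appendix
\section{Proof of Proposition~\ref{prop:main}: completing the square}
\label{appendix:proof}
Expanding $\tfrac12f^\top Wf=\tfrac12u^\top Wu-u^\top Wg+\tfrac12g^\top Wg$ shows that $E_1=E_2-\tfrac12f^\top Wf$. Put $a=\alpha+\beta$ and $M=\gamma S-\alpha W$, so that $A=aW+M$ and $F=aW+J^\top M$. Since $\nabla E_2=Wf$, we have
\begin{equation}
\label{eq:key}
E=aE_2+\tfrac12f^\top Mf,\qquad \dot E=f^\top\big(aW\dot u+M\dot f\,\big)
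\end{equation}
along any curve, at any time at which $u$ and $f$ are differentiable.
\begin{enumerate}
\item Substituting $\dot f=J\dot u$ in~(\ref{eq:key}) gives $\nabla E=Ff$. So on trajectories $\dot E=-f^\top F^\top Rf\leq-\tfrac12f^\top Qf\leq0$.

\item Where $\nabla E=Ff\neq0$, put $n=f/\|f\|-\nabla E/\|\nabla E\|$. The reflection $R=I-2nn^\top/\|n\|^2$ exchanges these two unit vectors. Where $\nabla E=0$ or $n=0$, take $R=I$. In all cases $\dot E=-(\nabla E)^\top Rf=-\|f\|\,\|\nabla E\|\leq0$.

\item Along a dead ray $\dot u=\dot f=v$, so~(\ref{eq:key}) reads $\dot E=(f(u)+tv)^\top Av$. Integration gives~(\ref{eq:ray}).

\item With $F$ and $J$ taken at $u^\star$, we have $f(u^\star+h)=Jh+o(\|h\|)$. So~(\ref{eq:key}) gives
\begin{equation*}
E(u^\star+h)-E(u^\star)
=a\int_0^1h^\top Wf(u^\star+sh)\,ds+\tfrac12\big(f^\top Mf\big)(u^\star+h)
=\tfrac12h^\top FJh+o(\|h\|^2),
\end{equation*}
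which is positive for small $h\neq0$. Hence the minimum $m$ of $E$ on any small sphere around $u^\star$ exceeds $E(u^\star)$. A trajectory that starts close enough to $u^\star$ has $E<m$ at all later times, so it never reaches the sphere.\qed
\end{enumerate}

\end{document}
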